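# Nonparametric Inference at the Forecast Point for Multivariate Processes with Smooth Predictive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distribution theory for kernel regression with nonstationary regressors is concerned with a fixed point, which a null recurrent regressor is seldom near. This paper studies the estimator where a forecast uses it, at the next value of the regressor. We assume a bounded and smooth density of the regressor given the past, a Lipschitz regression function, and nondegenerate errors with bounded fourth moments and smooth conditional moments. No stationarity, mixing, Markov or recurrence property is assumed, and feedback is allowed. If the number of observations in the window diverges, the ordinary $t$-statistic, centred at its predictable smoothing target, is asymptotically normal conditionally on the past. Under uniform smoothness and moment bounds, this holds simultaneously at all dates and for data-driven bandwidths with $h^d\log T\to0$ (with an extra logarithmic factor for Gaussian innovations). This bandwidth condition cannot be relaxed. Under continuity in mean, the result holds at all but a vanishing fraction of dates for any nonrandom $h\to0$. With martingale difference errors and undersmoothing, the target can be replaced by the regression function. In the same class of models, coverage at a fixed point can tend to zero. For cointegrated linear processes we obtain valid, shrinking intervals when there are at most two common trends. With three or more, no forecast is consistent uniformly over Lipschitz functions.

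**Keywords:** cointegration; conditional coverage; forecasting; nonparametric regression; null recurrence

**JEL classifications:** C14; C22; C32; C53

## 1. Introduction

Nonparametric regression with nonstationary regressors has been developed in two frameworks. One uses the regenerations of a $\beta$-null recurrent Markov chain [1,2]. The other uses the local time of an integrated linear process [3,4]. Cai and Tjøstheim [5] extend the first to multivariate regressors and heteroscedastic errors, and find that the usual confidence interval remains valid. Later work treats predictive regression [6], proves validity uniformly in a scalar autoregressive root [7], and establishes the bootstrap for $\beta$-null recurrent chains [8].

These results concern points or functionals fixed in advance. A null recurrent regressor, however, spends a vanishing fraction of its time near any fixed point. The difficulty appears twice in [5]. In the simulations, the authors move the evaluation point to the sample median because a fixed point may have few neighbours. In the application, they evaluate the estimator recursively at the newest value of the regressor, with a cross-validated bandwidth. Their theorems cover neither use.

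The second use is the subject of this paper. If the errors are i.i.d. and independent of the whole regressor path, one can condition on that path. This device fails when errors affect later regressors, as in an autoregression or a predictive regression. The forecast point and the number of its neighbours then depend on the errors being averaged. The device also says nothing about coverage given the observed history. Related work gives rates of convergence on large domains [9], under arbitrary sampling [10] and with martingale errors [11], as well as conformal prediction intervals for the response of a Markov process [12]. To our knowledge, the conditional distribution of the kernel estimator at the forecast point has not been obtained in either framework.

We show that neither framework is needed at the forecast point. Suppose that the regressor has a smooth density given the past. A small cube contains many disjoint kernel windows. The dynamics decide when the cube is visited, but have little control over which window is hit. Consequently the $t$-statistics across the windows have a nearly normal empirical distribution, outside an event of exponentially small probability. The next regressor value picks one of these windows nearly uniformly. Under the moment, smoothness and bandwidth conditions of Section 3, this gives nominal conditional coverage of the smoothing target whenever the window is well populated (Theorems 1 and 2). The corresponding statement at a fixed point is false (Theorem 3).

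Several ideas are borrowed. The split into a martingale and a smooth predictable term is used by Wu and Mielniczuk [13]. The loss of serial dependence in small windows is Hart's whitening by windowing [14]. Coverage averaged over evaluation points is studied for independent data in [15,16]. Restricting a process only through its conditional densities is the premise of smoothed online learning [17]. Our treatment of the empirical characteristic function follows the martingale method for propagation of chaos [18].

Section 2 gives the model and the estimator, and Section 3 the asymptotic theory. Section 4 determines when windows are well populated and treats cointegrated regressors. Section 5 concludes. Appendix A collects martingale inequalities and Appendix B contains the proofs.

Limits are taken as $T\to\infty$, $\to_p$ denotes convergence in probability, $|\cdot|$ is the Euclidean norm and $\Phi$ is the standard normal distribution function. The model may depend on $T$. The positive constants $c$ and $C$ do not, and may change from line to line.

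## 2. Model and Estimation

Consider
$$y_t=g(x_t)+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$
with $x_t\in\mathbb R^d$. Let $\{\mathcal F_t\}$ be a filtration, and write $E_t$ and $P_t$ for expectation and probability given $\mathcal F_t$. The pair $(x_t,y_t)$ is $\mathcal F_{t+k}$-measurable for a fixed integer $k\ge0$. Ordinary regression has $k=0$, and $k>0$ accommodates autoregression.

For bandwidths $h=(h_1,\dots,h_d)$ put $H=h_1\cdots h_d$ and $\bar h=\max_ih_i$. Let $K_s(x)=K((x_s-x)/h)$, with coordinatewise division. With sums over $1\le s\le t-k$, define
$$N_t(x)=\sum K_s(x),\quad \hat g_t(x)=\frac{\sum K_s(x)y_s}{N_t(x)},\quad \hat\sigma_t^2(x)=\frac{\sum K_s(x)(y_s-\hat g_t(x))^2}{N_t(x)}.$$
The interval is that of [5, Equation (7)]:
$$\mathcal C_t(x)=\Big[\hat g_t(x)\pm z_\alpha\sqrt{\kappa\hat\sigma_t^2(x)/N_t(x)}\Big],\qquad \kappa=\int K^2,\quad \Phi(z_\alpha)=1-\alpha/2.\tag{2}$$

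Its predictable smoothing target is
$$g_t^*(x)=\frac{\sum E_{s-1}[K_s(x)y_s]}{N_t^*(x)},\qquad N_t^*(x)=\sum E_{s-1}K_s(x).\tag{3}$$
These expectations are computed for fixed $x$ and $h$, and random values are substituted afterwards. For i.i.d. data, (3) is the familiar centring $E[K_s(x)y_s]/EK_s(x)$. Put
$$Z_t(x)=\sqrt{\frac{N_t(x)}{\kappa\hat\sigma_t^2(x)}}\,\big(\hat g_t(x)-g_t^*(x)\big),$$
with $Z_t(x)=\infty$ when a denominator vanishes.

Fix any sequence $m_T\to\infty$. We study
$$\Delta_t=\sup_z\big|P_t\big(Z_t(x_{t+1})\le z\big)-\Phi(z)\big|,\qquad \Pi_t=P_t\big(N_t(x_{t+1})\le m_T\big).$$
The first is the error of the normal approximation given the past. The second is the conditional probability of a sparse window.

Two examples show the intended scope.

- **Example 1:** Let $k=0$ and $x_t=b_t+\Sigma_t\xi_t$. Here $b_t$ and $\Sigma_t$ are arbitrary $\mathcal F_{t-1}$-measurable variables with $\|\Sigma_t^{-1}\|\le C$, and $\xi_t$ is independent of $\mathcal F_{t-1}$ with a bounded density $f$. Let $\varepsilon_t=\sigma_t(x_t)e_t$, where $e_t$ is independent of $(\mathcal F_{t-1},\xi_t)$ with mean zero, unit variance and bounded fourth moment. The functions $\sigma_t$ are $\mathcal F_{t-1}$-measurable, uniformly Lipschitz, and bounded away from zero and infinity. This includes linear and threshold cointegration, fractional integration, structural breaks and arbitrary feedback from past responses.

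- **Example 2:** Let $z_{t+1}=g(z_t,\dots,z_{t-d+1})+\xi_{t+1}$, with $g$ Lipschitz. The $\xi_t$ are i.i.d. with mean zero, finite fourth moment and a Lipschitz log-density. Take $x_t=(z_t,\dots,z_{t-d+1})$, $y_t=z_{t+1}$, $\mathcal F_t=\sigma(z_s:s\le t-d+1)$ and $k=d$. No stability condition is imposed.

## 3. Asymptotic Theory

Let $\mu_t(x)$ and $v_t(x)$ be the first and second moments of $\varepsilon_t$ given $\mathcal F_{t-1}$ and $x_t=x$. We use the following assumptions.

**A.1.** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1/2,1/2]^d$, and $K(0)>0$.

**A.2.** Given $\mathcal F_{t-1}$, $x_t$ has a density $p_t\le C_0$. The function $g$ is $C_0$-Lipschitz, $E\varepsilon_t^4\le C_0$, and $v_t-\mu_t^2\ge\sigma_0^2>0$. If $k\ge1$, then also
$$P(|x_{t+j}-x_t|\le r\mid\mathcal F_{t-1},x_t)\le C_0r,\qquad 1\le j\le k,\quad r>0.$$

**A.3.** With $\psi_t=p_t\cdot(1,\mu_t,v_t)$,
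$$\lim_{r\to0}\limsup_{T\to\infty}\sup_{|u|\le r}\frac1T\sum_{t=1}^TE\int|\psi_t(x+u)-\psi_t(x)|\,dx=0.$$

**A.4.** $E(\varepsilon_t^4\mid\mathcal F_{t-1},x_t=x)\le C_0$ for all $x$. The functions $\log(p_t+1/T)$, $\mu_t$ and $v_t$ are $\ell_T$-Lipschitz for a nonrandom $\ell_T\ge1$.

**Remark.** A.3 and A.4 are alternative smoothness conditions. Example 1 satisfies A.2, and it satisfies A.3 because translation is continuous in $L^1$. It satisfies A.4 with bounded $\ell_T$ when $\log f$ is Lipschitz, as for Student or Laplace innovations. For Gaussian innovations $|\nabla p_t|\le Cp_t\sqrt{\log(C/p_t)}$, which gives $\ell_T=C\sqrt{\log T}$. In Example 2, $\log p_t$ is a sum of $d$ Lipschitz functions, and A.2–A.4 hold with bounded $\ell_T$.

The first two lemmas describe the estimator across one cube. Let $B$ have centre $c_B$ and side $r$, where $\bar h\le r\le1$. Let $B^+$ be the concentric cube of side $2r$, let $\langle\cdot\rangle$ denote the average over $x\in B$, and put $\rho=H/r^d$. Thus $B$ has the volume of $1/\rho$ windows. Write
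$$w_s=y_s-g(c_B),\qquad \pi_s(u)=p_s(u)\,E[(1,w_s,w_s^2)\mid\mathcal F_{s-1},x_s=u],$$
$$\gamma_s=\rho\,E_{s-1}\big[(1+|w_s|)^4\,1(x_s\in B^+)\big].$$
With sums over $s\le t-k$, define
$$V_t=\rho\sum\int_B\pi_s,\qquad D_t=\rho\sum\int_{B^+}|\pi_s-\langle\pi_s\rangle|,\qquad G_t=\sum\gamma_s.$$
Coordinates are numbered $0,1,2$. The first coordinate $n_t=V_{t,0}$ is the predictable sample size per window.

Let $S_t(x)=\sum K_s(x)(1,w_s,w_s^2)$, and let $S_t^*(x)$ be the same sum with $E_{s-1}$ applied to each term. For $a\ge1$ and $\theta\in\mathbb R^3$, put
$$M_t(x)=\operatorname{diag}(a^{-1},a^{-1},a^{-2})\,\big(S_t(x)-S_t^*(x)\big),$$
$$Q(\theta,V)=\kappa(\theta_0^2V_0+2\theta_0\theta_1V_1+\theta_1^2V_2),$$
$$\chi_t(a)=\int\Big|\big\langle e^{i\theta'M_t}\big\rangle-e^{-Q(\theta,V_t)/(2a^2)}\Big|\,\phi(\theta)\,d\theta,$$
where $\phi$ is the standard normal density on $\mathbb R^3$.

**Lemma 1.** *Assume A.1 and A.2. For any $\eta,L>0$ there are $\delta,c,C>0$ with the following property. If $\bar h\le\delta$, $\rho\le\delta$ and $a\ge1/\delta$, there is an event $\mathcal E(B,a)$ of probability at most*
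$$Ce^{-c/\rho}a^{-4}\,E\big[\min(G_T,a^2)^2+G_T\big],\tag{4}$$
*outside which $\chi_t(a)\le\eta$ for every $t\le T$ with $G_t\le La^2$ and $D_t\le\delta a^2$.*

Call $B$ *$(\eta,L)$-good* at date $t$ if $\sup_z|\langle1(Z_t\le z)\rangle-\Phi(z)|\le\eta$ and, outside a fraction $\eta$ of $B$,
$$\sigma_0^2/2\le\hat\sigma_t^2\le2L,\qquad 0<N_t\le2N_t^*.$$

**Lemma 2.** *Assume A.1 and A.2. For any $\eta,L>0$ there is $\eta_1>0$ such that $B$ is $(\eta,L)$-good at date $t$ whenever*
$$a\ge1/\eta_1,\quad a^2\le n_t\le2a^2,\quad G_t\le Ln_t,\quad D_t\le\eta_1n_t,\quad\chi_t(a)\le\eta_1.$$

**Lemma 3.** *Assume A.1, A.2 and $\mu_s=0$ for all $s$. Then $|g_t^*(x)-g(x)|\le C\bar h$ whenever $N_t^*(x)>0$. The bound improves to $C\ell_T\bar h^2$ if A.4 holds, $g$ has bounded second derivatives, $\ell_T\bar h\le1$ and $N_t^*(x)\ge1$.*

The main result is uniform over dates and bandwidths.

**Theorem 1.** *Assume A.1, A.2 and A.4. Let $\mathcal H_T=[1/T,h_T]^d$, where $(\ell_Th_T)^d\log T\to0$. Then*
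$$\max_{0\le t<T}\ \sup_{h\in\mathcal H_T}\ (\Delta_t-\Pi_t)^+\to_p0.$$

**Remark.** The forecast date may be any stopping time $t$. The bandwidths may differ across regressors and may be chosen from $\mathcal H_T$ by any $\mathcal F_t$-measurable rule, including cross-validation. Coverage is conditional on the past, which is the criterion proposed for interval forecasts in [19].

If a vanishing fraction of dates may be exceptional, the logarithmic condition disappears.

**Theorem 2.** *Assume A.1–A.3, and let $h$ be nonrandom with $\bar h\to0$. Then*
$$\frac1T\sum_{t=0}^{T-1}E(\Delta_t-\Pi_t)^+\to0.$$

The next statement passes from $g_t^*$ to $g$.

**Corollary 1.** *Under the conditions of Theorem 1, let $t<T$ be a stopping time and let $h\in\mathcal H_T$ be $\mathcal F_t$-measurable. Alternatively, under the conditions of Theorem 2, let $t$ be uniform on $\{0,\dots,T-1\}$ and independent of the data. Suppose that $N=N_t(x_{t+1})\to_p\infty$. Then $\Delta_t\to_p0$, and $\mathcal C_t(x_{t+1})$ has length $O_P(N^{-1/2})$. Moreover,*
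$$P_t\big(g(x_{t+1})\in\mathcal C_t(x_{t+1})\big)\to_p1-\alpha\tag{5}$$
*in each of the following cases.*

*(a) All $\mu_s=0$, and $N\bar h^2\to_p0$.*

*(b) The conditions of Theorem 1 hold, all $\mu_s=0$, $g$ has bounded second derivatives, and $N\ell_T^2\bar h^4\to_p0$.*

*(c) $k=0$, the processes $\{x_s\}$ and $\{\varepsilon_s\}$ are independent and generate the filtration, and $E(\sum c_s\varepsilon_s)^2\le C\sum c_s^2$ for all real $c_s$. Further, $t$ and $h$ are independent of the data, and $N\bar h^2\to_p0$.*

*When (5) holds at a uniform date, the realized fraction of dates at which the interval covers $g(x_{t+1})$ converges in probability to $1-\alpha$.*

**Remark.** Case (c) allows serial correlation without any correction of the standard error. If the errors are endogenous, Theorems 1 and 2 still apply, but $g_t^*$ contains a local average of the $\mu_s$, which need not be negligible.

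The following theorem shows that the bandwidth condition of Theorem 1 is sharp for bounded $\ell_T$, and that the forecast point cannot be replaced by a fixed point.

**Theorem 3.** *Assume A.1, with all bandwidths equal to $h\to0$. In Example 1 take $g=0$, $\Sigma_t=I$, $f(u)\propto e^{-|u|}$ and i.i.d. standard normal errors.*

*(a) If $h^d\log T\ge c_0>0$, there is a predictable choice of $\{b_t\}$ such that $N_{T-1}(x_T)\to_p\infty$ and*
$$\limsup P\big(0\in\mathcal C_{T-1}(x_T)\big)\le\Gamma(c_0):=\int f(u)\,P\Big(\Big|W+\sqrt{c_0f(u)/(4\kappa)}\Big|\le z_\alpha\Big)du,$$
*where $W$ is standard normal. Here $\Gamma(c_0)<1-\alpha$, and $\Gamma(c_0)\to0$ as $c_0\to\infty$.*

*(b) If $Th^d\to\infty$, there is a predictable choice of $\{b_t\}$ such that $N_T(0)\to_p\infty$ and $P(0\in\mathcal C_T(0))\to0$.*

## 4. Application to Cointegrated Regressors

It remains to decide when the window at the forecast point is well populated. As in the covering arguments of [10], the answer depends on the range of the path. Let $R_T$ be the number of unit lattice cubes visited by $x_1,\dots,x_T$.

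**Theorem 4.** *(a) Assume A.1 and let $h$ be nonrandom with $\bar h\le1$. If $ER_T=o(TH)$, then $N_t(x_{t+1})\to_p\infty$ at a uniform date.*

*(b) Suppose that $\limsup ER_T/T>0$, the law of the regressors does not depend on $g$, and the errors are i.i.d. standard normal and independent of the regressors. Then any forecasts $\tilde g_t$ computed from the data satisfy*
$$\limsup_{T\to\infty}\ \sup_{g\ 1\text{-Lipschitz}}\ \frac1T\sum_{t<T}E|\tilde g_t-g(x_{t+1})|>0.$$

Thus $ER_T=o(T)$ is enough for a suitable bandwidth to fill the windows, and without it no method is uniformly consistent.

Now let $k=0$, $x_0=0$ and
$$x_t-x_{t-1}=\sum_{i\ge0}\Psi_i\xi_{t-i},\qquad\Psi_0=I,\quad\sum_ii\|\Psi_i\|<\infty.\tag{6}$$
This process does not depend on $T$. The $\xi_t$ are i.i.d. with mean zero, finite variance and a density $f(u)\le C(1+|u|)^{-d-1}$. The variables $\xi_s$, $s\le t$, are $\mathcal F_t$-measurable, and $\xi_{t+1}$ is independent of $\mathcal F_t$. The number of common trends is the rank $\nu$ of $\Psi=\sum_i\Psi_i$. Put $u(T)=\sum_{j=1}^Tj^{-\nu/2}$, which is of order $T$, $\sqrt T$ and $\log T$ for $\nu=0,1,2$.

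**Theorem 5.** *Assume (6), A.1, A.2 and $\mu_s=0$ for all $s$, with all bandwidths equal to $h\to0$. In (a)–(c), suppose that $u(T)h^d\to\infty$.*

*(a) If $\nu\le2$, then $N_t(x_{t+1})$ is of exact order $u(T)h^d$ in probability, both at a uniform date and at $t=T-1$.*

*(b) Suppose that $\nu\le1$, A.4 holds and $g$ has bounded second derivatives. If $(\ell_Th)^d\log T\to0$ and $\ell_T^2u(T)h^{d+4}\to0$, then (5) holds at $t=T-1$.*

*(c) Suppose that $\nu\le2$, A.3 holds and $u(T)h^{d+2}\to0$. Then (5) holds at a uniform date. For $\nu=2$ it also holds at $t=T-1$, provided that $\{(\xi_t,\varepsilon_t):t\in\mathbb Z\}$ is stationary and generates the filtration.*

*(d) If $\nu\ge3$, then $ER_T\ge cT$, so Theorem 4(b) applies to these regressors.*

**Remark.** For bounded $\ell_T$ and $h$ a power of $T$, part (b) has the same bandwidth range and rate as the fixed-point result of [5]. Part (c) includes the bivariate random walk, which is not $\beta$-null recurrent for any $\beta\in(0,1)$ and is excluded in [5]. Its bandwidth must shrink very slowly, since the window is asymptotically empty when $h^d\log T\to0$. The boundary at two trends reflects the classical growth of the range of a random walk [20].

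## 5. Conclusions

For regressors with smooth predictive densities, and under the stated moment and bandwidth conditions, the ordinary kernel interval has asymptotically correct conditional coverage at the forecast point. The long-run dynamics matter only through the number of observations in the window. The interval covers the smoothing target, and covers $g$ under the exogeneity and undersmoothing conditions of Corollary 1. We have not obtained a rate for the coverage error. We also do not know whether the logarithmic condition in Theorem 1 can be removed at a single date for every time-homogeneous Markov regressor.

## Appendix

### A. Some Martingale Theory

Let $\mathcal M$ be a real martingale starting at zero, with increments $d_s$ and total predictable variation $\mathcal W$. If $|d_s|\le b$ and $\mathcal W\le v$, Freedman's inequality [21] gives
$$P\big(\max_t|\mathcal M_t|\ge y\big)\le2\exp\{-y^2/(2v+2by)\}.\tag{A.1}$$
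Burkholder's inequality [22, Theorem 21.1] gives
$$E\max_t|\mathcal M_t|^4\le C\Big(E\mathcal W^2+\sum_sE|d_s|^4\Big).\tag{A.2}$$

In the notation of Section 3, let $I_s(x)$ indicate that $(x_s-x)/h\in[-1/2,1/2]^d$. Put $\omega_s=1+|w_s|$ and $q_s(x)=\min\{1,I_s(x)\omega_s/a\}$. Then
$$\langle I_s\rangle\le\rho\,1(x_s\in B^+),\qquad E_{s-1}\langle I_s\omega_s^4\rangle\le\gamma_s.\tag{A.3}$$

**Lemma A.** *Fix $\tau,L,C_1>0$ and let $a\ge1$. Suppose that $U_s$ is complex, $\mathcal F_{s+2k}$-measurable and satisfies $|U_s|\le C_1\langle q_s\rangle$. Then the probability that*
$$\Big|\sum_{s\le t-k}(U_s-E_{s-1}U_s)\Big|>\tau\quad\text{for some }t\le T\text{ with }G_t\le La^2$$
*is bounded by (4), with constants depending only on $\tau,L,C_1$ and $k$.*

**Proof.** Multiply $U_s$ by the $\mathcal F_{s-1}$-measurable indicator of $\gamma_1+\dots+\gamma_s\le La^2$. Split the sum into real and imaginary parts and into residue classes modulo $2k+1$. Each piece is a martingale $\mathcal M$ with increments bounded by $C\rho$. By Hölder's inequality and (A.3),
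$$E_{s-1}|U_s|^2\le C\rho\gamma_s/a^2,\qquad E_{s-1}|U_s|^4\le C\gamma_s/a^4.$$
Hence $\mathcal W\le C\rho\min(G_T,La^2)/a^2\le C\rho$.

Put $\tau'=\tau/(12k+6)$. By (A.2), the probability that $|\mathcal M|$ ever exceeds $\tau'$ is at most $Ca^{-4}E[\min(G_T,a^2)^2+G_T]$. This suffices if $\rho$ is bounded below. For small $\rho$, the first exceedance has size at most $2\tau'$. Conditionally on the past at that time, (A.1) bounds the probability of a further move of size $\tau'$ by $2e^{-c/\rho}$. The product of the two bounds controls $P(\max|\mathcal M|>3\tau')$. Summing over the $4k+2$ pieces proves the lemma. □

### B. Mathematical Proofs

**Proof of Lemma 1.** Choose $R$ with $\int_{|\theta|>R}\phi\le\eta/8$, and fix $|\theta|\le R$. Constants may depend on $R$. Put
$$\zeta_s(x)=K_s(x)\Big(\frac{\theta_0+\theta_1w_s}{a}+\frac{\theta_2w_s^2}{a^2}\Big),\qquad\bar\zeta_s=E_{s-1}\zeta_s,$$
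$$X_j=\exp\Big\{i\sum_{s\le j}(\zeta_s-\bar\zeta_s)\Big\},\qquad Y_j=\langle X_j\rangle.$$
Thus $Y_{t-k}=\langle e^{i\theta'M_t}\rangle$. We show that $Y_j$ nearly solves a linear recursion.

Considering $\omega_s\le a$ and $\omega_s>a$ separately gives $|e^{i\zeta_s}-1|\le Cq_s$. Since $E_{s-1}I_s(x)\le C_0H\le C_0\bar h$, the Cauchy–Schwarz inequality gives
$$\langle\bar\zeta_s^2\rangle\le C\bar h\gamma_s/a^2.\tag{B.1}$$

The function $\tilde X_j=X_{j-1}\exp\{-i\sum_{j-k\le s<j}\zeta_s\}$ is $\mathcal F_{j-1}$-measurable. It differs from $X_{j-1}$ on a fraction at most $k\rho$ of $B$. With $U_j=\langle\tilde X_je^{-i\bar\zeta_j}(e^{i\zeta_j}-1)\rangle$, we have
$$\begin{aligned}Y_j-Y_{j-1}={}&(U_j-E_{j-1}U_j)+\big\langle\tilde X_j\,(E_{j-1}e^{i(\zeta_j-\bar\zeta_j)}-1)\big\rangle\\&+\big\langle(X_{j-1}-\tilde X_j)(e^{i(\zeta_j-\bar\zeta_j)}-1)\big\rangle.\end{aligned}\tag{B.2}$$
Lemma A applies to the first term.

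*The second term.* Write $\zeta_j-\bar\zeta_j=\zeta'+\zeta''$, where $\zeta''$ is the centred term involving $\theta_2$. We use
$$\big|e^{i(\zeta'+\zeta'')}-1-i(\zeta'+\zeta'')+\zeta'^2/2\big|\le|\zeta'|^3+|\zeta'\zeta''|+\zeta''^2.$$
The conditional expectation of the right side is at most $Ca^{-3}E_{j-1}[I_j\omega_j^4]$. As in (B.1), removing the centring from $E_{j-1}\zeta'^2$ costs at most $C\bar h\gamma_j/a^2$ after averaging over $B$. The uncentred second moment is
$$\frac1{\kappa a^2}\int K^2\Big(\frac{u-x}h\Big)Q(\theta,\pi_j(u))\,du.$$
Replacing $\pi_j(u)$ by $\langle\pi_j\rangle$ turns it into $2c_j$, where
$$c_j=H\,Q(\theta,\langle\pi_j\rangle)/(2a^2),\qquad0\le c_j\le C\gamma_j/a^2.$$
The average absolute error of this replacement is at most $Ca^{-2}\rho\int_{B^+}|\pi_j-\langle\pi_j\rangle|$. Therefore the second term of (B.2) equals $-c_jY_{j-1}$, up to an error bounded by
$$\frac C{a^2}\Big\{(a^{-1}+\bar h+\rho)\gamma_j+\rho\int_{B^+}|\pi_j-\langle\pi_j\rangle|\Big\}.\tag{B.3}$$

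*The third term.* It vanishes if $k=0$. In general it is bounded by $C\sum_{j-k\le s<j}\langle q_s(q_j+|\bar\zeta_j|)\rangle$. For $\lambda\ge1$,
$$q_sq_j\le\lambda^2a^{-2}I_sI_j+q_s^2\,1(\omega_s>\lambda)+q_j^2\,1(\omega_j>\lambda),$$
$$q_s|\bar\zeta_j|\le\lambda^{-2}q_s^2+\lambda^2\bar\zeta_j^2.$$
Define
$$U_s'=\Big\langle\lambda^2a^{-2}I_s\sum_{l=1}^kI_{s+l}+q_s^2\,1(\omega_s>\lambda)+\lambda^{-2}q_s^2\Big\rangle.$$
The absolute values of the third terms for $j\le t-k$ then sum to at most
$$C\sum_{s\le t-k}U_s'+C\lambda^2\bar hG_t/a^2.$$
Since $q_s\ge I_s/a$, Lemma A applies to $U_s'$, with $C_1$ depending on $\lambda$. Also, $I_sI_{s+l}=1$ implies $|x_{s+l}-x_s|\le\sqrt d\,\bar h$. By A.2 and (A.3),
$$E_{s-1}U_s'\le C(\lambda^2\bar h+\lambda^{-2})\gamma_s/a^2.\tag{B.4}$$

*Solving the recursion.* Let $\mathcal E_\theta$ be the union of the events of Lemma A for $U$ and $U'$, with tolerance $\tau$. Suppose that $\mathcal E_\theta$ does not occur, $G_t\le La^2$ and $D_t\le\delta a^2$. By (B.2)–(B.4), for $j\le t-k$,
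$$Y_j=1-\sum_{s\le j}c_sY_{s-1}+r_j,\qquad|r_j|\le r^*:=C\{\tau+\delta+L(\lambda^2\delta+\lambda^{-2})\},$$
where $C$ does not depend on $\lambda$, $\tau$ or $\delta$. Moreover $\sum_{s\le t-k}c_s\le CL$. The Cauchy–Schwarz inequality gives $c_s\le C\sqrt{\rho\gamma_s}/a^2\le C\sqrt L\,\delta$, which is at most one for small $\delta$.

The difference $z_j=Y_j-r_j-\prod_{s\le j}(1-c_s)$ satisfies $z_0=0$ and $z_j=(1-c_j)z_{j-1}-c_jr_{j-1}$. Hence $|z_j|\le r^*$. Since $\sum_{s\le t-k}c_s=Q(\theta,V_t)/(2a^2)$,
$$\big|Y_{t-k}-e^{-Q(\theta,V_t)/(2a^2)}\big|\le2r^*+\sum_{s\le t-k}c_s^2\le2r^*+CL^{3/2}\delta.$$
Choose $\lambda$ large, and then $\tau$ and $\delta$ small, so that this is at most $\eta/2$.

Finally, let $\mathcal E(B,a)$ be the event that $\int_{|\theta|\le R}1(\mathcal E_\theta)\phi(\theta)\,d\theta>\eta/8$. Fubini's theorem and Markov's inequality give (4). Outside this event, $\chi_t(a)\le\eta/2+2(\eta/8+\eta/8)=\eta$. □

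**Proof of Lemma 2.** The argument is deterministic, and we omit the subscript $t$. The definitions and A.2 give
$$\langle|S^*-V|\rangle\le CD,\qquad|V_i|\le G,\qquad V_2-2bV_1+b^2V_0\ge\sigma_0^2V_0\quad(b\in\mathbb R).$$

If the lemma fails, there is a sequence of counterexamples with $\eta_1\to0$. Pass to a subsequence on which $V/a^2\to v$ and the integrand of $\chi(a)$ tends to zero almost everywhere. Then $1\le v_0\le2$. With $b=v_1/v_0$, the number $\varsigma^2=v_2/v_0-b^2$ lies in $[\sigma_0^2,L]$.

Let $X$ be uniform on $B$. Lévy's continuity theorem remains valid under almost everywhere convergence to a characteristic function. Thus $M(X)$ converges in distribution to $(W_0,W_1,0)$, where $(W_0,W_1)$ is centred normal with $EW_iW_j=\kappa v_{i+j}$. Both $S^*(X)/a^2$ and $S(X)/a^2$ therefore converge in probability to $v$. It follows that, at $X$,
$$N/N^*\to_p1,\qquad\hat\sigma^2=S_2/S_0-(S_1/S_0)^2\to_p\varsigma^2.$$
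Also,
$$Z=\frac{(S_1-S_1^*)-(S_1^*/S_0^*)(S_0-S_0^*)}{\sqrt{\kappa\hat\sigma^2S_0}}.$$
Hence $Z(X)$ converges in distribution to $(W_1-bW_0)/\sqrt{\kappa\varsigma^2v_0}$, which is standard normal. By Pólya's theorem the distribution functions converge uniformly. So $B$ is eventually good, a contradiction. □

**Proof of Lemma 3.** With $\Lambda=\sum_{s\le t-k}p_s$,
$$N_t^*(x)\big(g_t^*(x)-g(x)\big)=\int K\Big(\frac{u-x}h\Big)(g(u)-g(x))\Lambda(u)\,du.$$
The first bound follows from the Lipschitz property of $g$. Under the further conditions, $|\Lambda(u)-\Lambda(x)|\le C\ell_T\bar h(\Lambda(u)+1)$ in the window. Expand $g$ to first order. By symmetry of $K$, the linear term integrates to zero against the constant $\Lambda(x)$. The integral is therefore at most $C\ell_T\bar h^2(N_t^*(x)+H)$ in absolute value. □

**Preparation for Theorems 1 and 2.** Let
$$O_t=\{x:\sigma_0^2/2\le\hat\sigma_t^2(x)\le m_T,\ 0<N_t(x)\le2N_t^*(x)\}.$$
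We prove both theorems for the larger quantity $\Delta_t'=\max\{\Delta_t,P_t(x_{t+1}\notin O_t)\}$.

Given $\eta$ and $L$, take $\eta_1$ from Lemma 2. Apply Lemma 1 with $(\eta_1/2,4L)$ to obtain $\delta\le\min(\eta_1,1)$, and put $m=2\delta^{-2}$. Partition $\mathbb R^d$ into cubes of side $r$. Call a cube *regular* at date $t$ if
$$n_t\ge m,\qquad G_t\le Ln_t,\qquad D_t\le\delta n_t/4.$$
For $2^j\ge\delta^{-2}$ write $\mathcal E_j(B)=\mathcal E(B,2^{j/2})$. A regular cube with $2^j\le n_t<2^{j+1}$ is good unless $\mathcal E_j(B)$ occurs.

For every $G\ge0$ we have $\sum_{j\ge0}2^{-j}\{\min(G,2^j)^2+G\}\le6G$. Each point lies in at most $3^d$ cubes $B^+$, and $|w_s|\le|\varepsilon_s|+C$ when $x_s\in B^+$. Hence
$$\sum_BEG_T\le C_2\rho T,\qquad\sum_B\sum_j2^jP(\mathcal E_j(B))\le Ce^{-c/\rho}\rho T,\tag{B.5}$$
where $C_2$ does not depend on $\eta$ or $L$.

Write $P_t(B)=P_t(x_{t+1}\in B)$. Call $B$ *occupied* if $B^+$ contains some $x_s$ with $s\le t-k$, and put
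$$\epsilon_t=\sum_{B\text{ occupied}}\int_B|p_{t+1}-\langle p_{t+1}\rangle|.$$
Once $m_T\ge2L$,
$$\Delta_t'-\Pi_t\le\eta+\epsilon_t+\sum_{B:\,n_t\ge m,\ \text{not good}}P_t(B)+\frac1{m_T}\sum_{B:\,n_t<m}P_t(B)\langle N_t\rangle.\tag{B.6}$$
To see this, split the integrals defining $\Delta_t'$ over cubes. Every cube contributes at most $P_t(B)$. On an unoccupied cube $N_t=0$, so its probability is counted in $\Pi_t$. An occupied good cube contributes at most $\eta P_t(B)$ plus its share of $\epsilon_t$. For an occupied cube with $n_t<m$, Markov's inequality gives
$$P_t(B)\le\int_Bp_{t+1}1(N_t\le m_T)+\int_B|p_{t+1}-\langle p_{t+1}\rangle|+P_t(B)\langle N_t\rangle/m_T.$$

**Proof of Theorem 1.** Take $r=r_0/\ell_T$, with a constant $r_0\le1$. By A.4, on $B^+$ we have $|p_s-\langle p_s\rangle|\le Cr_0(\langle p_s\rangle+1/T)$, and $g$, $\mu_s$ and $v_s$ oscillate by at most $Cr_0$. There are at most $3^dT$ occupied cubes. Therefore
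$$G_t\le C(n_t+H),\qquad D_t\le Cr_0(n_t+H),\qquad\epsilon_t\le Cr_0,$$
with $C$ independent of $r_0$. Take $L=2C$. Given $\eta$, choose $\delta$ and $m$ as above. Then choose $r_0$ so small that $\epsilon_t\le\eta$ and every cube with $n_t\ge m$ is regular.

Uniformly on $\mathcal H_T$, we have $\bar h/r\to0$ and $\rho\le(\ell_Th_T/r_0)^d=o(1/\log T)$. Thus $e^{-c/\rho}$ is eventually smaller than any fixed negative power of $T$. Choose a grid in $\mathcal H_T$, of cardinality polynomial in $T$, such that each $h$ has a grid point $h'$ with $\max_i|h_i/h_i'-1|\le T^{-3}$. With probability tending to one, the following three statements hold.

1. No event $\mathcal E_j(B)$ occurs at any grid point. This follows from (B.5).
2. At every grid point, $\langle N_t\rangle\le Cm$ for all $B$ and $t$ with $n_t\le2m$. For this, apply Lemma A with $a=\tau=1$ and $U_s=\langle K_s\rangle$. Here $G_t\le Cm$ and $E_{s-1}U_s\le C\gamma_s$, and the resulting probabilities are summable by (B.5).
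3. $\sum_s\varepsilon_s^2\le T^2$.

Work on this event. Since $K$ is Lipschitz, replacing $h$ by $h'$ changes $S_t(x)$ and $S_t^*(x)$ by $O(1/T)$, uniformly in $t$, $B$ and $x\in B$. It multiplies $V_t$, $G_t$ and $D_t$ by $1+O(T^{-3})$. Hence it changes $\chi_t(a)$ by $O(1/T)$.

Suppose that $n_t\ge m$ at bandwidth $h$, and choose $a^2=2^j\le n_t<2a^2$. At $h'$ we have $G_t\le4La^2$ and $D_t\le\delta a^2$, so $\chi_t(a)\le\eta_1/2$. Thus $\chi_t(a)\le\eta_1$ at $h$ for large $T$, and the cube is good by Lemma 2. Now (B.6) gives
$$\Delta_t'-\Pi_t\le2\eta+Cm/m_T$$
for all $t<T$ and $h\in\mathcal H_T$. Since $\eta$ is arbitrary, the theorem follows. □

**Proof of Theorem 2.** Given $\eta$, take $L=1/\eta$ and choose $\delta$ and $m$ as above. On $B^+$ we have $|\pi_s-\psi_s|\le Crp_s(1+|\mu_s|)$. Consequently,
$$\sum_B\int_{B^+}|\pi_s-\langle\pi_s\rangle|\le r^{-d}\int_{|u|\le2\sqrt d\,r}\int|\psi_s(x+u)-\psi_s(x)|\,dx\,du+CrE_{s-1}(1+|\varepsilon_s|).$$
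By A.3, we can fix $r$ so that, for large $T$,
$$\sum_BED_T\le\eta\delta\rho T,\qquad\sum_{t<T}E\epsilon_t\le\eta T.\tag{B.7}$$
With $r$ fixed, $\rho\to0$.

For any $A\ge0$, consideration of the last date with $n_t\le A$ gives the pathwise bound
$$\rho\sum_{t<T}P_t(B)\,1(n_t\le A)\le A+(k+1)\rho.\tag{B.8}$$
For large $T$, the right side is at most $2A$ whenever $A\ge m$.

If $n_t\ge m$ and $B$ is not good, then
$$n_t\le A_B:=G_T/L+4D_T/\delta+\sum_j2^{j+1}1(\mathcal E_j(B)).$$
By (B.5), (B.7) and (B.8), the expected time average of the first sum in (B.6) is at most
$$\frac2{\rho T}\sum_BEA_B\le2C_2\eta+8\eta+Ce^{-c/\rho}.$$

For the last term of (B.6), note that $\langle N_t\rangle\le\rho\,\#\{s\le T:x_s\in B^+\}$. By (B.8) with $A=m$, the time average of that term is at most $2\cdot3^dm/m_T$. Altogether,
$$\limsup\frac1T\sum_{t<T}E(\Delta_t'-\Pi_t)^+\le(2C_2+10)\eta,$$
and $\eta$ is arbitrary. □

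**Proof of Corollary 1.** If $m_T\to\infty$ slowly enough, then $\Pi_t\to_p0$ and hence $\Delta_t'\to_p0$. Thus $x_{t+1}\in O_t$ with probability tending to one. As $m_T$ can grow arbitrarily slowly, $\hat\sigma_t(x_{t+1})=O_P(1)$, which gives the length of the interval.

For (5), it now suffices to show that $\sqrt N\,(g_t^*-g)(x_{t+1})\to_p0$. In cases (a) and (b) this follows from Lemma 3, since $N_t^*\ge N_t/2$ on $O_t$.

In case (c), $\mu_s$ is a function of past errors only, and $g_t^*-g$ contains the additional term
$$J=\sum_sk_s\mu_s\Big/\sum_sk_s,\qquad k_s=E_{s-1}K_s(x)\big|_{x=x_{t+1}}\le C_0H.$$
The $k_s$ depend only on the regressors and the date. Since the $\varepsilon_s-\mu_s$ are martingale differences, $E(\sum c_s\mu_s)^2\le C\sum c_s^2$. Conditionally on the regressors and the date, $N_t^*(x_{t+1})J^2$ therefore has mean at most $CH$. As $N_t\le2N_t^*$ on $O_t$, we obtain $\sqrt NJ\to_p0$.

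Finally, the coverage indicators minus their conditional means are bounded and uncorrelated at lags greater than $k$. Their average tends to zero in mean square, which proves the last assertion. □

**Proof of Theorem 3.** (a) Put $n=\lfloor\sqrt{T-1}\rfloor$, and choose $n+1$ sites at mutual distances at least $T$. Hold $b_t$ at each of the first $n$ sites for $n$ periods, and at the last site for any remaining periods before $T$. With probability tending to one, all $|\xi_t|\le T/4$, so data from different sites never share a window.

For $j\le n$, compute (2) from the data of site $j$ alone. Let $\Gamma_j$ be the conditional probability that it covers zero at a fresh draw from that site. The $\Gamma_j$ are i.i.d. Let $b_T$ be a site with the smallest $\Gamma_j$. The coverage probability at $x_T$ is then $E\min_j\Gamma_j+o(1)$.

Let $P^0$ be the law of the data at one site. Let $P^1$ be their law after adding $\{c_0/(4nh^d)\}^{1/2}$ to each response. Note that $nh^d\to\infty$. Under $P^1$, Lindeberg's theorem shows that the $t$-statistic for the value zero, at displacement $u$ from the site, converges to a normal variable with mean $\sqrt{c_0f(u)/(4\kappa)}$ and unit variance. The limits at distinct displacements are independent. By dominated convergence, the first two moments of $\Gamma_1$ tend to $\Gamma(c_0)$ and $\Gamma(c_0)^2$. Thus, for any $\eta>0$, the event $A=\{\Gamma_1\le\Gamma(c_0)+\eta\}$ has $P^1(A)\to1$.

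The Kullback–Leibler divergence satisfies
$$P^1(A)\log\frac1{P^0(A)}-\log2\le\mathrm{KL}(P^1\|P^0)=\frac{c_0}{8h^d}\le\frac{\log T}8.$$
Hence $P^0(A)\ge T^{-1/4}$ for large $T$. Since $nT^{-1/4}\to\infty$, some site has $\Gamma_j\le\Gamma(c_0)+\eta$ with probability tending to one.

For a fixed displacement $u$, Bernstein's inequality shows that the kernel count at a site is at least $nh^df(u)/2$, except with probability $\exp(-c_unh^d)$. A union bound over the sites, and the independence of $\xi_T$ from the past, give $N_{T-1}(x_T)\to_p\infty$.

(b) Fix an integer $J$. Choose dates $t_1<\dots<t_J=T$ with $t_1h^d\to\infty$ and $t_{i+1}/t_i\to\infty$. When $b_t\equiv0$, the $Z_{t_i}(0)$ are asymptotically independent standard normal variables. Keep $b_t=0$ until the first $t_i$ at which the interval at the origin misses zero. From then on, hold $b_t$ at distance $T$. With probability tending to one, the interval at the origin does not change again. Its final coverage therefore tends to $(1-\alpha)^J$, while $N_T(0)\to_p\infty$. Let $J$ increase sufficiently slowly with $T$. □

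**Proof of Theorem 4.** (a) Divide each unit cube into at most $C/H$ boxes within which $K((u-x)/h)\ge K(0)/2$ for all pairs $u,x$. In each box, at most $C(A+1)$ visits have $N_t(x_{t+1})\le A$. Thus, for any possibly random set $\mathcal T$ of dates,
$$\#\{t\in\mathcal T:N_t(x_{t+1})\le A\}\le C(A+1)H^{-1}R(\mathcal T),\tag{B.9}$$
where $R(\mathcal T)$ counts the unit cubes visited by $x_{t+1}$, $t\in\mathcal T$. Take all dates and divide by $T$.

(b) Work along a subsequence with $ER_T\ge cT$, and put $A=2\cdot3^d/c$. Call a visited cube thin if it and its neighbours together contain at most $A$ observations. At most $3^dT/A$ visited cubes are not thin. Hence one of the $2^d$ parity classes of lattice cubes contains, in expectation, at least $2^{-d-1}cT$ thin cubes.

Let $g(x)=\sum_Bs_B\,(1/2-\operatorname{dist}(x,B))^+$, where the sum is over this class and the $s_B$ are independent symmetric signs. The summands have disjoint supports up to boundaries, so $g$ is 1-Lipschitz. Condition on the regressors and on all signs except that of a thin cube $B$. The two possible laws of the responses are Gaussian with identity covariance, and their means are at distance at most $\sqrt A$. The two values of $g$ on $B$ differ by one. Any forecast at a visit to $B$ therefore has Bayes absolute error at least a constant $c(A)>0$. Summing over the thin cubes proves the claim. □

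**Proof of Theorem 5.** Write $x_{t+1}=b_{t+1}+\xi_{t+1}$. For $s\le t$, the difference $b_{t+1}-x_s$ is an $\mathcal F_s$-measurable vector plus
$$\sum_{i=1}^{t-s}(\Psi_0+\dots+\Psi_i)\,\xi_{t+1-i}.$$
The coefficient matrices tend to $\Psi$. On bounded sets, the characteristic function of $\xi_1$ is at most $e^{-c|\theta|^2}$ in modulus. So for $\theta$ in the column space of $\Psi$ with $|\theta|\le1$, the characteristic function of the sum is at most $Ce^{-cj|\theta|^2}$ in modulus, where $j=t+1-s$.

Esseen's inequality [23] states that $\sup_yP(|Y-y|\le1)\le C\int_{|\theta|\le1}|Ee^{i\theta'Y}|\,d\theta$. Apply it to the projection of the sum on that column space. It shows that $b_{t+1}-x_s$, and hence $x_{t+1}-x_s$, lies in any given unit cube with probability at most $Cj^{-\nu/2}$. The bound on $f$ now yields
$$P\big(I_s(x_{t+1})=1\big)\le Ch^dE(1+|b_{t+1}-x_s|)^{-d-1}\le Ch^dj^{-\nu/2}.\tag{B.10}$$

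(a) By (B.10), $EN_t(x_{t+1})\le Cu(T)h^d$.

For the lower bound, use the Beveridge–Nelson decomposition $x_t=W_t+s_t-s_0$. Here $W_t=\Psi(\xi_1+\dots+\xi_t)$ and $\{s_t\}$ is stationary. For $\nu\ge1$, $W$ is a centred $\nu$-dimensional random walk with finite variance and absolutely continuous steps. The local limit theorem [24] gives $P(|W_j|\le1)\ge cj^{-\nu/2}$ for large $j$. This is trivial for $\nu=0$.

After first entering a unit cube, $W$ therefore spends on average at least $cu(T)$ of the next $T$ periods within distance one of that cube. Summing over cubes shows that $W_1,\dots,W_T$ visit at most $CT/u(T)$ cubes in expectation.

Apply (B.9) to the dates with $|s_{t+1}|\le A'$, taking $A=\eta u(T)h^d$. At a uniform date,
$$P\big(N_t(x_{t+1})\le\eta u(T)h^d\big)\le P(|s_0|>A')+C(A')\Big\{\eta+\frac1{u(T)h^d}\Big\}.$$
Let $T\to\infty$, then $\eta\to0$, and then $A'\to\infty$. Since the increments are stationary, $N_t(x_{t+1})$ is stochastically increasing in $t$. The lower bound thus also holds at $t=T-1$.

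(b) This follows from (a) and Corollary 1(b).

(c) The first assertion follows from (a) and Corollary 1(a).

For the second, first replace $g$ by zero, so that $g_t^*=0$. By (a) and the proof of Theorem 2, there are nonrandom dates $t\in[T/2,T)$ with $E\Delta_t'\to0$. By stationarity, the same conclusion holds at $x_T$, given $\mathcal F_{T-1}$, for the estimator based on the preceding $t$ pairs only. By (B.10), the probability that an earlier regressor falls in the window is at most
$$Ch^d\sum_{T/2\le j\le T}j^{-1}\to0.$$
So the statistic based on all pairs is also conditionally asymptotically standard normal, with $\hat\sigma$ bounded away from zero in probability. Restoring $g$ changes $\hat g-g$ and $\hat\sigma$ by $O(h)$. This is negligible because $h^2N_{T-1}(x_T)\to_p0$.

(d) For $\nu\ge3$ the series $\sum j^{-\nu/2}$ converges. Hence the number $J_T$ of ordered pairs $(s,t)$ with $x_s$ and $x_t$ in the same unit cube has $EJ_T\le CT$. The Cauchy–Schwarz inequality gives $R_T\ge T^2/J_T$, and Jensen's inequality gives $ER_T\ge T/C$. □
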